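# Distributed Compressive Sensing: Exact Order-$(K+1)$ Isometry Regions for Similar Signal Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed compressive sensing, $L$ jointly $K$-sparse signals are measured by $L$ different matrices. Hsieh, Liang, Lu and Pei stated recovery conditions for greedy solvers in terms of three similarity parameters $\epsilon_1,\epsilon_2,\epsilon_3$ and two restricted isometry constants of order $K+1$: a bound $\delta$ for the individual matrices and a bound $a$ for the stacked matrix. We ask how far such conditions can be relaxed by an arbitrary decoder.

For noiseless measurements, every $K\ge3$ and each of the three parameters, we find exactly the pairs $(a,\delta)$ that guarantee uniqueness among sufficiently similar ensembles. As $K\to\infty$, the regions within $0\le a\le\delta<1$ become $a+2\delta<1$, $(1+a)^2+2\delta^2<2$, and $a<1/3$. Outside the exact regions we construct ensembles with different supports and equal measurements. One example satisfies the hypothesis of their second theorem, so no decoder can make that theorem true. Inside the second and third limiting regions, decoders built from convex programs tolerate distances that do not shrink with $K$ or $L$. The second limiting boundary is unchanged for same-sign signals whose amplitudes vary between sensors by an explicit constant factor.

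## 1. Introduction

### 1.1 Background & Related Works

Distributed compressive sensing (DCS) [2] recovers an ensemble $X=[x^1,\dots,x^L]\in\mathbb R^{N\times L}$ with at most $K$ nonzero rows from
$$y^i=\Phi^ix^i,\qquad \Phi^i\in\mathbb R^{M\times N}.$$
If the signals coincide, this is a single sparse recovery problem for the stacked matrix $A=L^{-1/2}[\Phi^1;\dots;\Phi^L]$. The restricted isometry constant (RIC) of $A$ can be much smaller than those of the $\Phi^i$.

Hsieh et al. [1] proposed to retain this advantage for signals that are only close. They studied three variants of simultaneous orthogonal matching pursuit (SOMP). With $a=\delta_{K+1}(A)$ and $\delta=\max_i\delta_{K+1}(\Phi^i)$, their second and third theorems assert recovery when, respectively,
$$(\sqrt K+1)a+\big(1+(\sqrt K+1)L\epsilon_2\big)\delta<1,\tag{1}$$
$$\sqrt K(1+L^2\epsilon_3)a+(1+L\epsilon_3)\delta<1.\tag{2}$$
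Here $\epsilon_2$ and $\epsilon_3$ are normalized distances to the mean signal. Their first theorem uses an energy ratio $\epsilon_1$ and needs the average RIC to be $O(K^{-1/2})$.

The scale $K^{-1/2}$ is unavoidable for $K$-step OMP and SOMP [6, 7]. For one signal, Cai and Zhang [3] proved that $\delta_K<1/3$ suffices for $\ell_1$-minimization, and that no decoder can improve this constant. Their theorem can be applied sensor by sensor, but it then uses neither $A$ nor the similarity of the signals.

For different matrices, Heckel and Bölcskei [8] obtain gains for random signals, while their worst-case condition shows no gain over separate recovery. Isometry bounds for random multi-sensor matrices appear in [9, 10]. We know of no earlier necessary and sufficient condition involving both $a$ and $\delta$.

### 1.2 Motivation

Conditions (1) and (2) force $a<K^{-1/2}$. For fixed $\delta>0$, they also force $\epsilon_2=O(1/(L\sqrt K))$ and $\epsilon_3=O(1/L)$. On the other hand, both allow $\delta$ to approach $1$. A counterexample to SOMP cannot tell us which of these features come from the solver and which come from the measurements. To separate them, we need lower bounds for all decoders and guarantees that match these bounds.

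### 1.3 Contributions

All results concern noiseless data and RICs of order $K+1$, and are worst-case over matrices and ensembles. Theorems 1–3 give the exact uniqueness regions for every $K\ge3$. Their limits as $K\to\infty$, within $0\le a\le\delta<1$, are as follows.

| Ensembles | Limiting region | Threshold for $\delta$ at $a=0$ |
|---|---|---|
| Decoded separately [3] | $\delta<1/3$ | $1/3$ |
| Any $\epsilon_1>0$, or just $\epsilon_1=1$ | $a+2\delta<1$ | $1/2$ |
| $\epsilon_2$ below a small positive tolerance | $(1+a)^2+2\delta^2<2$ | $1/\sqrt2$ |
| $\epsilon_3$ below a small positive tolerance | $a<1/3$ | $1$ |

Theorem 4 shows that the elliptic boundary does not require vanishing distances. At $a=0$, for example, same-sign signals may differ entrywise by a factor $1.3$ without lowering the limiting threshold.

Theorems 5 and 6 give decoders built from convex programs. For fixed $(a,\delta)$ inside the ellipse, a randomized decoder tolerates a constant $\epsilon_2$. For fixed $a<1/3$ and $\delta<1$, a decoder that is given a bound on the distances tolerates $\epsilon_3$ of order $\sqrt K$. Outside the ellipse this order is optimal. Theorems 1 and 4 establish uniqueness only, and we claim no efficient decoder for their classes.

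## 2. Preliminaries

Throughout, $K\ge3$ and $N\ge2K$. We write $\mathbb E_i$ for $\frac1L\sum_{i=1}^L$ and $\|\cdot\|$ for the Euclidean norm. The vector $u_V$ agrees with $u$ on $V$ and is zero elsewhere. The norm $\|u\|_{[k]}$ is the Euclidean norm of the $k$ entries of largest magnitude. The RIC $\delta_k(\Phi)$ is the maximum of $|\|\Phi v\|^2-1|$ over $k$-sparse unit vectors.

For $0\le a\le\delta<1$, an **$(a,\delta)$-system** is a list of matrices with $\delta_{K+1}(A)\le a$ and $\delta_{K+1}(\Phi^i)\le\delta$ for all $i$. Taking $a\le\delta$ loses nothing, since $\delta_{K+1}(A)\le\max_i\delta_{K+1}(\Phi^i)$. Given an index set $S$, put
$$G^i=(\Phi^i)^T\Phi^i,\qquad \Sigma^i=(\Phi^i)^T\big(I-\Phi^i_S(\Phi^i_S)^\dagger\big)\Phi^i,$$
and let $\bar G=\mathbb E_iG^i=A^TA$ and $\bar\Sigma=\mathbb E_i\Sigma^i$. Note that $0\preceq\Sigma^i\preceq G^i$.

An ensemble has joint support $\Omega$, with $1\le|\Omega|\le K$, and mean $x^*=\mathbb E_ix^i$. Let $x_{\min}=\min_{j\in\Omega}|x^*[j]|$. With $U$ ranging over the nonempty subsets of $\Omega$, define
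$$\epsilon_1=\min_U\frac{\min_i\|x^i_U\|}{\max_i\|x^i_U\|},\qquad
\epsilon_2=\max_U\frac{\mathbb E_i\|x^i_U-x^*_U\|}{\|x^*_U\|},\qquad
\epsilon_3=\frac{\mathbb E_i\|x^i-x^*\|}{x_{\min}}.$$
A zero denominator gives $\infty$. These are the parameters of [1], except that [1] prints a maximum over $U$ in $\epsilon_1$. Its proof needs the ratio for every unresolved set $U$, so we use the minimum. Thus $\epsilon_1>0$ says that all signals have the same support. An ensemble is **same-sign** if $\operatorname{sign}(x^1)=\dots=\operatorname{sign}(x^L)$.

A **collision** is a pair of distinct ensembles with the same measurements. A system **identifies** a class if the class contains no collision. This is equivalent to the existence of an exact decoder for the class. Since $\delta<1$, colliding ensembles have different supports, so a collision also rules out support detection.

## 3. Main Results

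We first describe the decoder that reaches the ellipse. Like SOMP-(b+c) in [1], it projects locally and adds the residual correlations. It differs in how it selects an index. Given $\gamma\in(0,1]$, set $R=K+1+\lfloor\gamma K/16\rfloor$ and $\epsilon=\gamma^{3/2}/400$.

1. **Initialization:** $S=\emptyset$ and $r^i=y^i$.
2. **Fusion:** Compute $c=\mathbb E_i(\Phi^i)^Tr^i$. If $c=0$ or $|S|=R-1$, stop and return the signals with coefficients $(\Phi^i_S)^\dagger y^i$ on $S$.
3. **Support detection:** Let $k$ be the largest even integer not exceeding $R-|S|$. Find
$$\hat u\in\arg\min\big\{\|u\|_1:\ u_S=0,\ \|\bar\Sigma u-c\|_{[k]}\le5\epsilon\|c\|_{[k]}\big\}.$$
Draw an index $j$ with probability $\hat u[j]^2/\|\hat u\|^2$.
4. **Update:** Add $j$ to $S$, set $r^i=y^i-\Phi^i_S(\Phi^i_S)^\dagger y^i$, and return to Step 2.

Random selection in OMP was used, with a different distribution and purpose, in [15]. Here it keeps the number of wrong indices small.

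The ellipse comes from the following form of the matrix Kantorovich inequality [12].

**Lemma 1.** *Let $S,T$ be disjoint. Suppose that each $G^i$, restricted to $S\cup T$, has its spectrum in $[1-\delta,1+\delta]$, where $\delta<1$. Then every $v$ supported on $T$ satisfies*
$$(1-\delta^2)\|v\|^4\le(v^T\bar\Sigma v)\,\big(v^T(2I-\bar G)v\big).$$

After local projection and fusion, the restricted condition number is therefore at most $(1+a)^2/(1-\delta^2)$. The threshold $1/3$ of [3] corresponds to condition number $2$. To state the exact regions, define
$$\Delta_1=1-\delta-(K-1)\min\Big\{\frac{1+\delta}{2K},\frac{1+a}{2K-1}\Big\},$$
$$\Delta_2=1-\delta^2-\frac{K-2}{2K-2}(1+a)\Big(1+\frac{K-1}{K+1}a\Big),$$
$$\Delta_3=1-a-\frac{K-1}{2K}(1+a).$$
The constructions are in Section 4, and the proofs are in the Appendix.

**Theorem 1.** *(i) If $\Delta_1>0$, every $(a,\delta)$-system identifies the ensembles with $\epsilon_1>0$.*

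*(ii) If $\Delta_1\le0$, some $(a,\delta)$-system with $L<4K$ has a collision between ensembles with $\epsilon_1=1$.*

**Theorem 2.** *Let $\Delta=\min\{\Delta_2,\Delta_3\}$.*

*(i) If $\Delta>0$, every $(a,\delta)$-system identifies the ensembles with $\epsilon_2<\Delta/12$.*

*(ii) If $\Delta\le0$, there is an $(a,\delta)$-system with $L=2$ that has, for every $\eta>0$, a collision between same-sign ensembles with $\epsilon_2\le\eta$ and $\epsilon_1\ge1-\eta$.*

**Theorem 3.** *Let $\Lambda=\sqrt{1+(1-\delta)K}$.*

*(i) If $\Delta_3>0$, every $(a,\delta)$-system identifies the ensembles with $\epsilon_3<\Delta_3\Lambda/8$.*

*(ii) If $\Delta_3\le0$, some $(a,\delta)$-system has a collision between ensembles with $\epsilon_3=0$.*

*(iii) If $\Delta_2\le0$, some $(a,\delta)$-system with $L=2$ has a collision between ensembles with $\epsilon_3\le3\Lambda$.*

By Theorem 1, equal energies give the same region as equal supports. Theorems 2 and 3 show that the two normalizations of distance give different regions. For $\epsilon_2$ there is a discontinuity: identical signals need only $\Delta_3>0$, whereas any positive tolerance also needs $\Delta_2>0$.

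**Corollary 1.** *For every $K\ge3$, two colliding ensembles can both satisfy (1). Hence Theorem 2 of [1] is false as stated, and remains false with any other decoder.*

*Proof.* Apply Theorem 2(ii) with $a=0$ and $\delta=\sqrt{K/(2K-2)}<1$, and take $\eta$ small. ∎

The tolerance in Theorem 2(i) vanishes at the boundary. If amplitudes are controlled at every sensor, a constant tolerance is possible up to the limiting boundary.

**Theorem 4.** *Let $a<1/3$ and $\delta_*=\sqrt{1-(1+a)^2/2}$, so that $\delta_*>a$. If $(1+1/\sqrt{2K})\,\delta<\delta_*$, every $(a,\delta)$-system identifies the same-sign ensembles with*
$$\epsilon_1^2\ge\frac{1+a}{1+\delta_*}.$$

The examples of Theorem 2(ii) lie in this class for small $\eta$, and $\Delta_2$ vanishes at $\delta=\delta_*+O(1/K)$. The threshold for the class is thus $\delta_*+O(K^{-1/2})$.

**Theorem 5.** *Let $(1+a)^2+2\delta^2\le2-\gamma$ with $\gamma\in(0,1]$. For every $(a,\delta)$-system and every ensemble with $\epsilon_2\le\gamma^{3/2}/400$, the procedure above returns the ensemble with probability at least $4/5$ over its own draws. It solves at most $2K$ convex programs of polynomial size.*

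Independent repetition and a majority vote make the failure probability exponentially small.

**Theorem 6.** *Consider an $(a,\delta)$-system with $a<1/3$. Given a number $D$ with*
$$\mathbb E_i\|x^i-x^*\|\le D\le\tfrac1{64}(1-3a)(1-\delta)\sqrt K\,x_{\min},$$
*one can recover the ensemble by solving $L+1$ convex programs of polynomial size.*

## 4. Examples

We specify each $\Phi^i$ by a positive semidefinite Gram matrix of size at most $2K$. To reach a given $N$, take the direct sum with a common matrix $B$ satisfying $\delta_{K+1}(B)\le a$. The identity always works. For $a>0$, a suitable Gaussian $B$ needs only $O(a^{-2}K\log(eN/K))$ rows, so the examples can be compressive. Repeating all sensors equally often changes none of the parameters other than $L$.

**Example I ($\Delta_1\le0$).** We apply sign changes to the simplex matrices of [5, 3]. Let $L\in[2K,4K)$ be a power of two. Keep $2K$ columns of an $L\times L$ Hadamard matrix and call the resulting rows $\sigma^i$, so that $\mathbb E_i\sigma^i(\sigma^i)^T=I$. Put
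$$G^i=\lambda\Big(I-\frac{\sigma^i(\sigma^i)^T}{2K}\Big),\qquad \lambda=\min\Big\{1+\delta,\frac{2K(1+a)}{2K-1}\Big\}.$$
Principal submatrices of size $K+1$ have eigenvalues $\lambda\le1+\delta$ and $\lambda\frac{K-1}{2K}\ge1-\delta$. Also $\bar G=\frac{2K-1}{2K}\lambda I$. This scalar lies in $[1,1+a]$, because $\Delta_1\le0$ forces $\delta>1/3$.

Let $x^i$ be $\sigma^i$ restricted to the first $K$ indices, and let $\tilde x^i=x^i-\sigma^i$. Since $G^i\sigma^i=0$, these ensembles collide. Both have $\epsilon_1=1$.

The remaining examples have two sensors, labeled $\pm$. In each, there are disjoint sets $S,P$ with $|P|=2(K-|S|)$ and a vector $z$ supported on $S$ such that $G^\pm(\mathbf 1_P\pm z)=0$. Split $P$ into equal halves $P_1,P_2$. Then
$$x^\pm=\mathbf 1_{P_1}+C\mathbf 1_S\pm z/2,\qquad \tilde x^\pm=-\mathbf 1_{P_2}+C\mathbf 1_S\mp z/2\tag{3}$$
is a collision. For large $C$, both ensembles are same-sign and have $\epsilon_3=\|z\|/2$. As $C\to\infty$, they have $\epsilon_1\to1$ and $\epsilon_2\to0$.

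**Example II ($\Delta_3\le0$).** Following [3], take $S=\emptyset$, $z=0$ and $G^\pm=(1+a)(I-\mathbf 1\mathbf 1^T/(2K))$. Principal submatrices of size $K+1$ have eigenvalues $1+a$ and $(1+a)\frac{K-1}{2K}\ge1-a$.

**Example III ($\Delta_2\le0<\Delta_3$).** Here $S$ is a single index and $n=|P|=2K-2$. Set
$$\mu=\frac{2a}{K+1},\qquad\alpha=1+a-n\mu=1-\frac{3K-5}{K+1}a,\qquad\beta=1+\frac{K-1}{K+1}a.$$
Since $\Delta_3>0$ means $a<\frac{K+1}{3K-1}$, we have $0<\alpha\le1\le\beta\le1+a$. Define
$$G^\pm=\begin{pmatrix}(1+a)I-\mu\mathbf 1\mathbf 1^T&\mp\sqrt{\alpha\beta/n}\,\mathbf 1\\ \mp\sqrt{\alpha\beta/n}\,\mathbf 1^T&\beta\end{pmatrix}.$$
In the orthonormal basis $\mathbf 1_P/\sqrt n,\mathbf 1_S$ of an invariant plane, $G^\pm$ has diagonal $\alpha,\beta$ and determinant zero. On the orthogonal complement it equals $(1+a)I$. Hence $G^\pm\succeq0$, and we may take $z=\sqrt{n\alpha/\beta}\,\mathbf 1_S$, with $\|z\|\le\sqrt{2K}$.

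Principal submatrices of the upper left block of size at most $K+1$ have spectrum in $[1-a,1+a]$. The off-diagonal blocks cancel in $\bar G$, so $\delta_{K+1}(A)\le a$.

It remains to check submatrices on $S$ and $K$ indices of $P$. Their eigenvalues are $1+a$ and those of
$$\begin{pmatrix}1+a-K\mu&\mp\sqrt{K\alpha\beta/n}\\ \mp\sqrt{K\alpha\beta/n}&\beta\end{pmatrix}.$$
This matrix has trace $2$ and determinant $(1-K/n)(1+a)\beta=1-\delta^2-\Delta_2\ge1-\delta^2$. Its eigenvalues therefore lie in $[1-\delta,1+\delta]$.

For $K=3$ and $a=0$, the example is simply $\Phi^\pm=[I_4\mid\mp\frac12\mathbf 1]$, with $\delta=\sqrt3/2$ and
$$x^\pm=(1,1,0,0,C\pm1),\qquad\tilde x^\pm=(0,0,-1,-1,C\mp1).$$

**Example IV ($\delta^2\ge\frac{K+1}{2K-1}$).** Let $k=\lceil(K+1)/\delta^2\rceil-K$. Then $2\le k\le K-1$ and
$$k\le2+(K+1)(1-\delta^2)/\delta^2\le2+4K(1-\delta).$$
Take $|P|=2k$ and $|S|=K-k$. Let $p,q$ be the normalized indicators of $P,S$, and put $G^\pm=I\mp(pq^T+qp^T)$. Then $G^\pm\succeq0$, $\bar G=I$, and we may take $z=\sqrt{2k}\,q$.

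On a set $W$ of size $K+1$, the matrix $G^\pm-I$ has squared operator norm
$$\|p_W\|^2\|q_W\|^2\le\min\Big\{\frac{|W\cap P|}{|P|},\frac{|W\cap S|}{|S|}\Big\}\le\frac{K+1}{K+k}\le\delta^2.$$

## 5. Appendix

**Proof of Lemma 1.** Restrict $G^i$ to $S\cup T$. On $[1-\delta,1+\delta]$ we have $t(2-t)\ge1-\delta^2$, so $(1-\delta^2)(G^i)^{-1}\preceq2I-G^i$. The $T\times T$ block of $(G^i)^{-1}$ is the inverse of the Schur complement $\Sigma^i_{TT}$. Cauchy–Schwarz gives $\|v\|^4\le(v^T\Sigma^i_{TT}v)(v^T(\Sigma^i_{TT})^{-1}v)$, and hence
$$\sqrt{1-\delta^2}\,\|v\|^2\le\sqrt{v^T\Sigma^iv}\ \sqrt{v^T(2I-G^i)v}.$$
Average over $i$ and apply Cauchy–Schwarz again. ∎

We next record an averaging identity. Fix a set $P$ of $n\ge2$ indices and a unit vector $v$ supported in $P$. For a symmetric matrix $H$, define
$$g(H)=v^THv,\qquad d(H)=\sum_jH_{jj}v[j]^2,\qquad b(H)=\frac{n\,d(H)-g(H)}{n-1}.$$
Let $f_m(H)=\frac nm\,\mathbb E\,v_T^THv_T$, where $T$ is a uniform $m$-element subset of $P$.

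**Lemma 2.** *The linear functionals $b$ and $f_m$ are monotone in the semidefinite order, equal $1$ at $I$, and satisfy*
$$f_m=\Big(1-\frac mn\Big)b+\frac mn\,g.\tag{4}$$
*If $H=\Phi^T\Phi$ and $\delta_{K+1}(\Phi)\le\delta$, then $b(H)$ and $f_m(H)$ lie in $[1-\delta,1+\delta]$ for $m\le\min\{n,K+1\}$. Moreover, for $n\ge K+1$,*
$$\|\Phi v\|^2\ge1-\delta-\Big(1-\frac{K+1}n\Big)(1+\delta),\tag{5}$$
$$\delta_n(\Phi)\le\Big(\frac{2n}{K+1}-1\Big)\delta.\tag{6}$$

*Proof.* Computing inclusion probabilities gives $f_m=d+\frac{m-1}{n-1}(g-d)$, which is (4). Also,
$$b(H)=\frac1{n-1}\sum_{j<l}w_{jl}^THw_{jl},\qquad w_{jl}=v[j]e_j-v[l]e_l,$$
where $j,l\in P$. Thus $b$ and $f_m$ are convex combinations of quadratic forms at $2$-sparse and $m$-sparse unit vectors. This proves the monotonicity and the bounds.

Now take $m=K+1$ in (4). Applied to $H$, it gives (5), since $g(H)\ge0$. Applied to $H-I$, it gives (6). ∎

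Inequality (6) is known from [3]. Applying (5) to $A$ with $n=2K$ yields
$$\|Ah\|^2\ge\Delta_3\|h\|^2\quad\text{for every }2K\text{-sparse }h.\tag{7}$$

**Lemma 3** ([11, Corollary 1]). *Let $2\le k\le n$. If all $k\times k$ principal submatrices of a symmetric $n\times n$ matrix $H$ are positive semidefinite, then $\lambda_{\min}(H)\ge-\frac{n-k}{n(k-1)}\operatorname{tr}H$.*

In the uniqueness proofs below, $X,\tilde X$ is a supposed collision with supports $\Omega,\tilde\Omega$. We write
$$h^i=x^i-\tilde x^i,\quad h^*=\mathbb E_ih^i,\quad V=\Omega\cup\tilde\Omega,\quad S=\Omega\cap\tilde\Omega,\quad P=V\setminus S.$$
Then $\Phi^ih^i=0$ and $|P|\le2(K-|S|)$. Since $\delta<1$, we have $K+2\le|V|\le2K$. Splitting $V$ into two sets of size at most $K$ shows that $G^i_{VV}$, and hence $\Sigma^i_{VV}$, has norm at most $2(1+\delta)<4$.

**Proof of Theorem 1.** Part (ii) is Example I.

For (i), every $x^i$ has support $\Omega$ and every $\tilde x^i$ has support $\tilde\Omega\ne\Omega$. So every $h^i$ is nonzero and every $G^i_{VV}$ is singular. Put $n=|V|$. Lemma 3, applied to $G^i_{VV}-(1-\delta)I$ with $k=K+1$, gives
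$$1-\delta\le\frac{n-K-1}{n-1}\cdot\frac{\operatorname{tr}G^i_{VV}}n.$$
Averaging over $i$ yields $1-\delta\le\frac{K-1}{2K-1}(1+a)$. Applying (5) to $h^1/\|h^1\|$ yields $1-\delta\le\frac{K-1}{2K}(1+\delta)$. Together these say $\Delta_1\le0$. ∎

**Proof of Theorem 2.** Part (ii) follows from Examples II and III and (3).

For (i), let $\eta<\Delta/12$ be the larger of the two values of $\epsilon_2$. Applying the definition of $\epsilon_2$ on $\Omega\setminus S$ and $\tilde\Omega\setminus S$ gives $h^*_P\ne0$ and
$$\mathbb E_i\|h^i_P-h^*_P\|\le\sqrt2\,\eta\,\|h^*_P\|.$$
Use Lemma 2 with $v=h^*_P/\|h^*_P\|$ and $n=|P|$. Since $\Sigma^ih^i_P=0$,
$$g(\bar\Sigma)=\frac{\mathbb E_i\,v^T\Sigma^i(h^*_P-h^i_P)}{\|h^*_P\|}\le4\sqrt2\,\eta\le6\eta.$$
If $S=\emptyset$, then $\bar\Sigma=\bar G$, and (7) gives $\Delta_3\le6\eta$, a contradiction.

Otherwise let $m=K+1-|S|$. Then $m+1\le\min\{n,K+1\}$, and
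$$1-\frac mn\le\frac{K-|S|-1}{2(K-|S|)}\le\frac{K-2}{2K-2}.$$
Apply Lemma 1 to each $v_T$ with $|T|=m$. Taking square roots, averaging over $T$ and using Cauchy–Schwarz gives
$$1-\delta^2\le f_m(\bar\Sigma)\,\big(2-f_m(\bar G)\big).\tag{8}$$

Write $b=b(\bar G)\in[1-a,1+a]$. By (4) and $\bar\Sigma\preceq\bar G$,
$$f_m(\bar\Sigma)\le\frac{K-2}{2K-2}\,b+6\eta.$$
By (4) again,
$$f_m(\bar G)=\frac{b+mf_{m+1}(\bar G)}{m+1}\ge1-a+\frac{b-1+a}{K+1}.$$
Substituting in (8), we obtain
$$1-\delta^2\le\frac{K-2}{2K-2}\,b\Big(1+a-\frac{b-1+a}{K+1}\Big)+12\eta.$$
The right side increases with $b$ on $[1-a,1+a]$, because $1+a-\frac{2b-1+a}{K+1}\ge1+a-\frac{1+3a}4>0$. Setting $b=1+a$ gives $\Delta_2\le12\eta$, again a contradiction. ∎

**Proof of Theorem 3.** (i) Let $n=|V|$, and let $\eta$ be the larger of the two values of $\epsilon_3$. Some $h^i$ is nonzero, so (5) gives $n-K-1\ge(1-\delta)n/2$. Hence $n-K\ge\Lambda^2/2$.

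Each of $\Omega\setminus S$ and $\tilde\Omega\setminus S$ has at least $n-K$ elements. Therefore
$$\|h^*\|^2\ge(n-K)(x_{\min}^2+\tilde x_{\min}^2)\ge\frac{\Lambda^2}4(x_{\min}+\tilde x_{\min})^2>0.$$
By (7) and $G^ih^i=0$,
$$\Delta_3\|h^*\|^2\le\mathbb E_i(h^*)^TG^i(h^*-h^i)\le4\eta(x_{\min}+\tilde x_{\min})\|h^*\|\le\frac{8\eta}\Lambda\|h^*\|^2.$$
Thus a collision requires $\eta\ge\Delta_3\Lambda/8$.

(ii) This is Example II.

(iii) By Example II we may assume $\Delta_3>0$. If $\delta^2\ge\frac{K+1}{2K-1}$, Example IV has $\epsilon_3=\sqrt{k/2}\le\sqrt2\,\Lambda$. Otherwise,
$$1-\delta\ge\frac{1-\delta^2}2>\frac{K-2}{2(2K-1)}\ge\frac1{10},$$
and Example III has $\epsilon_3\le\sqrt{K/2}\le\sqrt5\,\Lambda$. ∎

**Proof of Theorem 4.** We use random sparsification in the manner of Maurey. The variation between sensors is absorbed into the sampling probabilities, so that the sampled values on $P$ are the same at every sensor.

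*Balancing.* Put $n=|P|$ and $\kappa=(1+\delta_*)/(1+a)$. For $j\in P$, all ratios $h^i[j]/h^{i'}[j]$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

Sinkhorn's theorem [13] says that a positive matrix can be scaled by positive row and column factors to have any prescribed positive row and column sums with equal totals. Apply it to $(|h^i[j]|)_{i\le L,\,j\in P}$. We obtain numbers $\theta_i>0$ and a unit vector $v$ with support $P$ such that the numbers $w_{ij}=\theta_ih^i[j]/v[j]$ are positive and have all row and column means equal to $1$.

The ratio bounds imply
$$\kappa^{-1}w_{ij'}w_{i'j}\le w_{ij}w_{i'j'}\le\kappa\,w_{ij'}w_{i'j}.$$
Averaging over $i',j'$ gives $\kappa^{-1}\le w_{ij}\le\kappa$. So $t_{ij}=w_{ij}-1$ has zero row and column sums, and $|t_{ij}|\le\kappa-1$.

*Sampling.* Define $\rho_\pm=(a\pm\delta_*)/(1+a)$. Both satisfy $|\rho_\pm|\ge\kappa-1>0$. Fix $i$ and $\rho\in\{\rho_+,\rho_-\}$. Place each $j\in P$ in $T$ independently with probability $\frac12(1+t_{ij}/\rho)$, and set
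$$Z=2\rho\,v_T+\theta_ih^i_S.$$
Then $\mathbb EZ=\theta_ih^i+(\rho-1)v$. For $j\in P$, the variance of $Z[j]$ is $(\rho^2-t_{ij}^2)v[j]^2$. Since $\Phi^ih^i=0$,
$$\mathbb E\|\Phi^iZ\|^2=(1-\rho)^2g(G^i)+\rho^2d(G^i)-q_i,\tag{9}$$
$$\mathbb E\|Z\|^2=\theta_i^2\|h^i_S\|^2+2\rho^2+2\rho\sum_jt_{ij}v[j]^2,\tag{10}$$
where $q_i=\sum_jG^i_{jj}t_{ij}^2v[j]^2\ge0$ does not depend on $\rho$.

*Support size.* The variable $Y=|S|+|T|$ has mean $|S|+n/2\le K$ and variance at most $K/2$. Conditioning on an event $j\in T$ of positive probability raises the mean by at most $1$ and does not raise the variance. With or without this conditioning, we therefore have
$$\mathbb E(Y-K-1)_+\le\tfrac12\mathbb E|Y-\mathbb EY|\le\tfrac12\sqrt{K/2}.$$
By (6),
$$\big|\|\Phi^iZ\|^2-\|Z\|^2\big|\le\delta\Big(1+\frac2K(Y-K-1)_+\Big)\|Z\|^2.$$
Expand $\|Z\|^2$ by coordinates on the right and take expectations. This gives
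$$\big|\mathbb E\|\Phi^iZ\|^2-\mathbb E\|Z\|^2\big|\le\delta\Big(1+\frac1{\sqrt{2K}}\Big)\mathbb E\|Z\|^2<\delta_*\,\mathbb E\|Z\|^2.$$

*Comparison.* Write $Z_\pm$ for $Z$ with $\rho=\rho_\pm$. The last inequality implies
$$\frac{\mathbb E\|\Phi^iZ_+\|^2}{1-\delta_*}-\frac{\mathbb E\|\Phi^iZ_-\|^2}{1+\delta_*}>\mathbb E\|Z_+\|^2-\mathbb E\|Z_-\|^2.$$
Insert (9) and (10), and average over $i$. The terms in $h^i_S$ cancel, and the terms linear in $t_{ij}$ average to zero. The terms $q_i$ have a negative coefficient on the left and can be dropped. From $(1+a)^2=2(1-\delta_*^2)$ we compute
$$\frac{(1-\rho_+)^2}{1-\delta_*}-\frac{(1-\rho_-)^2}{1+\delta_*}=\frac{-2\delta_*}{(1+a)^2},\qquad
\frac{\rho_+^2}{1-\delta_*}-\frac{\rho_-^2}{1+\delta_*}=\frac{2\delta_*}{(1+a)^2},$$
and $2(\rho_+^2-\rho_-^2)=8a\delta_*/(1+a)^2$. What remains is
$$d(\bar G)-g(\bar G)>4a.$$

Finally, apply Lemma 2 to $\bar G$ with $m=\min\{n,K+1\}\ge n/2$. It gives $\frac mn(b-g)=b-f_m\le2a$. Hence $d-g=(1-1/n)(b-g)\le4a$, a contradiction. ∎

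The decoders use the following estimate, whose argument is adapted from Cai and Zhang [4].

**Lemma 4.** *Let $H$ be symmetric and $k$ even. Suppose that $\lambda_-\|v\|^2\le v^THv\le\lambda_+\|v\|^2$ for all $k$-sparse $v$, where $2\lambda_->\lambda_+$. If $x$ is $k$-sparse and $\|u\|_1\le\|x\|_1$, then*
$$\|u-x\|\le\frac{\sqrt2\,\|H(u-x)\|_{[k]}}{2\lambda_--\lambda_+}.$$

*Proof.* For disjointly supported $k/2$-sparse vectors, polarization gives $|v^THw|\le\frac12(\lambda_+-\lambda_-)\|v\|\|w\|$. Splitting into halves gives twice this bound for disjointly supported $k$-sparse vectors.

Let $h=u-x$, let $T$ index its $k$ entries of largest magnitude, and put $\tau=\|h_T\|_1/k$. The hypothesis on $u$ gives $\|h_{T^c}\|_1\le k\tau$, and clearly $\|h_{T^c}\|_\infty\le\tau$. The vertices of the polytope defined by these two bounds are $k$-sparse and have norm at most $\sqrt k\,\tau\le\|h_T\|$. By convexity, $\|h_{T^c}\|\le\|h_T\|$ and
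$$\|h_T\|\,\|Hh\|_{[k]}\ge h_T^THh\ge\big(\lambda_--(\lambda_+-\lambda_-)\big)\|h_T\|^2.$$
The claim follows. ∎

**Proof of Theorem 5.** By (6), the RICs of order $R$ are at most $a'=(1+\gamma/8)a$ and $\delta'=(1+\gamma/8)\delta$. They satisfy
$$(1+a')^2+2\delta'^2\le(1+\gamma/8)^2(2-\gamma)\le2-\gamma/2.$$
Set $\lambda_+=1+a'$ and $\lambda_-=(1-\delta'^2)/(1+a')$. Then $\delta'<1$, $\frac12\le\lambda_-\le\lambda_+\le\sqrt2$, and $2\lambda_--\lambda_+\ge\gamma/(2\sqrt2)$.

Call the current set $S$ *good* if $|S\setminus\Omega|\le\gamma K/16$. Suppose that $S$ is good and $U=\Omega\setminus S$ is nonempty. Then $R-|S|\ge|U|+1\ge2$, so $k\ge\max\{2,|U|\}$. By Lemma 1 and $\bar\Sigma\preceq\bar G$, the matrix $\bar\Sigma$ satisfies the hypothesis of Lemma 4 on the coordinates outside $S$.

Write $x=x^*_U$. We have $c=\mathbb E_i\Sigma^ix^i_U$. For $k$-sparse $v,w$, we also have $|v^T\Sigma^iw|\le\|\Phi^iv\|\|\Phi^iw\|\le2\|v\|\|w\|$. Therefore
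$$\|c-\bar\Sigma x\|_{[k]}\le2\epsilon\|x\|.$$
Since $\bar\Sigma\succeq0$, Cauchy–Schwarz gives $\lambda_-\|x\|\le\|\bar\Sigma x\|_{[k]}\le\lambda_+\|x\|$. Hence $0.4\|x\|\le\|c\|_{[k]}\le1.5\|x\|$.

It follows that the procedure does not stop, that $x$ is feasible in Step 3, and that $\|\bar\Sigma(\hat u-x)\|_{[k]}\le10\epsilon\|x\|$. Lemma 4 gives
$$\|\hat u-x\|\le\frac{40\epsilon}\gamma\|x\|=\frac{\sqrt\gamma}{10}\|x\|.$$
The probability of drawing an index outside $\Omega$ is thus
$$\frac{\|\hat u_{U^c}\|^2}{\|\hat u\|^2}\le\sin^2\angle(\hat u,x)\le\frac\gamma{100}.$$

There are at most $R-1\le17K/16$ draws. The expected number of wrong draws made from good sets is at most $17\gamma K/1600$. By Markov's inequality, $S$ ever ceases to be good with probability at most $17/100$.

Otherwise the procedure continues until $\Omega\subseteq S$. At that point all residuals vanish and it stops. Each $\Phi^i_S$ is injective, so the output is exact. ∎

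**Proof of Theorem 6.** Let $k$ be the even member of $\{K,K+1\}$ and let $c=\mathbb E_i(\Phi^i)^Ty^i$. As in the previous proof, $\|c-\bar Gx^*\|_{[k]}\le2D$. Minimize $\|u\|_1$ subject to $\|\bar Gu-c\|_{[k]}\le2D$. By Lemma 4 with $\lambda_\pm=1\pm a$, a minimizer satisfies
$$\|\hat u-x^*\|^2\le\frac{32D^2}{(1-3a)^2}.$$

Let $S$ index the $K$ entries of $\hat u$ of largest magnitude, and let $s=|\Omega\setminus S|$. Pair each index of $\Omega\setminus S$ with a distinct index of $S\setminus\Omega$. The absolute errors in each pair sum to at least $x_{\min}$. Hence $s\,x_{\min}^2/2\le\|\hat u-x^*\|^2$, which gives $s\le(1-\delta)^2K/64$.

At each sensor, now minimize $\|u_{S^c}\|_1$ subject to $\Phi^iu=y^i$. This is the modified-CS program of [14]. Let $h$ be the error of a minimizer, and put $t=1+\lfloor(1-\delta)(K+1)/4\rfloor$. Then $s\le t\le K$, and (6) gives $\delta_{K+t}(\Phi^i)\le(1+\delta)/2$.

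Let $T$ index the $t$ entries of $h$ of largest magnitude outside $S$. Minimality implies
$$\|h_{S^c}\|_1\le2\|h_{\Omega\setminus S}\|_1\le2\sqrt s\,\|h_T\|.$$
As in Lemma 4, $h_{(S\cup T)^c}$ is a convex combination of $t$-sparse vectors of norm at most $\|h_{S^c}\|_1/\sqrt t$. Since $\Phi^ih=0$,
$$\frac{1-\delta}2\|h_{S\cup T}\|^2\le\|\Phi^ih_{(S\cup T)^c}\|^2\le\frac{8s}t\|h_T\|^2.$$
Because $t>(1-\delta)K/4$, we have $8s/t<(1-\delta)/2$. Thus $h_{S\cup T}=0$, and so $h=0$. ∎
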